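\documentclass{siamltex}
\usepackage{amsfonts,amsmath,amssymb,booktabs}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{remark}{Remark}[section]
\newcommand{\nrm}[1]{\Vert #1\Vert}
\newcommand{\Ret}{\mathcal{I}}

\title{The exact convergence radius of projected fixed-point iteration
on low-rank matrix and tensor train manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the largest ball in which fixed-point iteration with the
projector-splitting retraction converges for every mapping that reduces the
distance to the fixed point by a factor $\delta$. In this whole ball the
convergence rate is $\delta$. For matrices and $\delta\notin(0.76,0.8)$ the
radius is $\sigma\min\{(1+\delta^2)^{-1/2},(1-\delta^4)^{1/2}\}$, where $\sigma$
is the smallest nonzero singular value of the fixed point. For the remaining
$\delta$ it is the value of a scalar extremal problem and is within 4\% of this
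expression. The analysis covers tensor trains, for which the best radius valid
for all orders is $\sigma\sqrt{1-\delta^2}$. Optimality is shown by explicit
counter-examples.
\end{abstract}

\section{Introduction}
Solutions of large matrix and tensor equations often have low rank, and then
it pays to keep all iterates of a solver in factored form. A cheap way to do so
is to follow each step by the \emph{projector-splitting retraction}
\cite{LO,LOV,AO}, which needs only QR-factorizations. Kolesnikov and Oseledets
\cite{KO} showed that, for matrices and near the solution, this retraction
does not slow down a contraction. They also showed that far from the solution
the method can fail, and they left the tensor case for future work. In this
paper we find the distance at which one behaviour gives way to the other.

Let $\nrm{\cdot}$ be the Frobenius norm, let $0<\delta<1$, and let the mapping
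$\Phi$ satisfy
\begin{equation}\label{contr}
 \nrm{\Phi(Y)-X_*}\le\delta\nrm{Y-X_*}\quad\text{for all }Y .
\end{equation}
This is the only property of a contraction with fixed point $X_*$ that is used
in \cite{KO}. The projected iteration is
\begin{equation}\label{iter}
 Y_{k+1}=\Ret(Y_k,\Phi(Y_k)-Y_k),\quad k=0,1,\ldots,
\end{equation}
where $\Ret$ is the retraction. Let $X_*$ be a matrix of rank $r$ with $r$-th
singular value $\sigma$, let $Y_0=U_0S_0V_0^\top$ have rank $r$, and put
$$
 \varepsilon_0=\nrm{Y_0-X_*},\quad s=\delta^2,\quad
 p_0=\varepsilon_0^2/\sigma^2,\quad
 \kappa=\nrm{X_*(I-V_0V_0^\top)}^2/\sigma^2 .
$$
The main result of \cite{KO}, Theorem 5.2, gives
$\nrm{Y_k-X_*}^2\le s^k\varepsilon_0^2/c_*$ provided that $\kappa<1$ and
\begin{equation}\label{old}
 sp_0<\tfrac14(1-s)(1-\kappa)^2 .
\end{equation}
Here $c_*\in(0,1)$ is a root of $c=1-\kappa-sp_0/((1-s)c)$. Since $\kappa$ can
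be as large as $p_0$, the ball covered by \eqref{old} has radius
$\sigma\sqrt{(1-\delta)/(1+\delta)}$.

We treat tensor trains of any order $d\ge2$, matrices being the case $d=2$. We
identify a number $\rho_d(\delta)$, independent of the sizes and the ranks,
such that
\begin{equation}\label{main}
 \nrm{Y_k-X_*}\le
 \frac{\delta^k\varepsilon_0}{\sqrt{1-\varepsilon_0^2/(\rho_d(\delta)\sigma)^2}}
 \qquad\text{whenever }\varepsilon_0<\rho_d(\delta)\sigma ,
\end{equation}
while in every larger ball the iteration fails for some $\Phi$ satisfying
\eqref{contr}. For matrices
\begin{equation}\label{rho2}
 \rho_2(\delta)=\min\Big\{\frac1{\sqrt{1+\delta^2}},\ \sqrt{1-\delta^4}\Big\},
 \qquad \delta\notin(0.76,0.8).
\end{equation}
As $\delta\to1$, this is asymptotically $2\sqrt2$ times the radius of
\cite{KO}. Some exceptional range is unavoidable, because the formula is false
at $\delta^2=0.6$. For every $d$ we have $\rho_d(\delta)\ge\sqrt{1-\delta^2}$,
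so even the tensor radius exceeds the earlier matrix radius. If $\Phi$ is
required to have Lipschitz constant $\delta$, then \eqref{rho2} is still optimal
for $\delta\le0.76$, and it is asymptotically optimal as $\delta\to1$.

The proof splits the error into $d$ orthogonal parts, one for each factor.
Their norms obey a scalar inequality, and every solution of this inequality is
realized by rank-one tensors. A rescaling of the solutions shows that avoiding
breakdown already implies convergence at the rate $\delta$. The radius is then
computed by means of invariant sets.

\section{Projector-splitting integrator}
For $X\in\mathbb R^{n_1\times\dots\times n_d}$ and $1\le j<d$, let
$X^{\langle j\rangle}$ be the unfolding whose rows are indexed by the first $j$
indices. A \emph{left (right) projector at cut $j$} is an operator on tensors
that multiplies this unfolding from the left (right) by an orthogonal
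projection matrix. Left and right projectors at the same cut commute. A left
projector at cut $j-1$ is also one at cut $j$.

Let $Y$ be given as a right-orthogonalized tensor train with representation
ranks $r_1,\dots,r_{d-1}$ \cite{O}. The last $d-j$ cores form a matrix $V_j$
with $r_j$ orthonormal columns. Let $Q_j$ be the right projector at cut $j$
given by $V_jV_j^\top$, and let $Q_d=I$. Then
$$
 Q_jY=Y,\qquad Q_jQ_i=Q_j\quad\text{for } i\ge j .
$$
Algorithm \ref{alg} is the forward sweep of \cite[Section 4]{LOV}.

\begin{algorithm}[h]
\KwData{$Y$ with its projectors $Q_j$, a direction $D$}
\KwResult{$Y'=\Ret(Y,D)$}
$C=Y$, $P_0=I$\;
\For{$j=1,\dots,d-1$}{
 $C=C+P_{j-1}Q_jD$\;
 QR-factorize the $j$-th core of $C$; the first $j$ cores now define a left
 projector $P_j$ at cut $j$ with $P_jP_{j-1}=P_j$ and $P_jC=C$\;
 $C=C-P_jQ_jD$\;}
$Y'=C+P_{d-1}D$\;
\caption{One sweep of projector splitting}\label{alg}
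\end{algorithm}

If a core is rank deficient, its orthogonal factor may be completed in any way.
Our estimates hold for all such choices. Put $\Pi_j=P_{j-1}-P_j$ for $j<d$ and
$\Pi_d=P_{d-1}$. These are mutually orthogonal projectors with sum $I$.

\begin{lemma}\label{lem:sweep}
Let $Z=Y+D$. The tensor factorized in pass $j$ is $P_{j-1}Q_jZ$. Moreover,
$\Pi_jQ_jZ=0$ for $j<d$, and $Y'=\Pi_dZ$.
\end{lemma}
\begin{proof}
Suppose that pass $j$ starts with $C=P_{j-1}Y$, as the first pass does. The
first update gives $P_{j-1}Q_jZ$. By the choice of $P_j$ this tensor equals
$P_jQ_jZ$, so $\Pi_jQ_jZ=0$. The second update gives $P_jQ_jY=P_jY$. The last
line therefore returns $P_{d-1}Z$.
\end{proof}

For a matrix $Y=USV^\top$ this means $Y'=U'U'^\top Z$, where $U'$ is the
orthogonal factor of $ZV$. This is the retraction studied in \cite{KO}.

\section{Decomposition of the error along the sweep}
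For $X\ne0$ let $\sigma(X)$ be the smallest nonzero singular value among
$X^{\langle1\rangle},\dots,X^{\langle d-1\rangle}$. We assume $X_*\neq0$ and write
$\sigma=\sigma(X_*)$. In this section we scale so that $\sigma=1$. For $j<d$ let
$X_*^{\langle j\rangle}=U_*S_*V_*^\top$ be a thin singular value decomposition,
with $S_*$ nonsingular. Define the angles
$$
 \sin\theta_j(Y)=\nrm{V_*^\top(I-V_jV_j^\top)}_2,\qquad \theta_d(Y)=0 .
$$
The first lemma bounds the new error in terms of the old angles.

\begin{lemma}\label{lem:energy}
Let $Y'=\Ret(Y,Z-Y)$ and $t'_j=\nrm{\Pi_j(Y'-X_*)}^2$. Then
$$
 \sum_{j=1}^dt'_j=\nrm{Y'-X_*}^2,\qquad
 \sum_{j=1}^dt'_j\cos^2\theta_j(Y)\le\nrm{Z-X_*}^2 .
$$
\end{lemma}
\begin{proof}
The equality follows from orthogonality. Let $H=Z-X_*$. By Lemma
\ref{lem:sweep}, $t'_d=\nrm{\Pi_dH}^2$, and for $j<d$ we have
$t'_j=\nrm{\Pi_jX_*}^2$ and $Q_j\Pi_jH=-Q_j\Pi_jX_*$. The rows of the $j$-th
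unfolding of $\Pi_jX_*$ lie in the range of $V_*$. Hence
$\nrm{(I-Q_j)\Pi_jX_*}^2\le t'_j\sin^2\theta_j(Y)$, and
$$
 \nrm{\Pi_jH}^2\ge\nrm{Q_j\Pi_jX_*}^2\ge t'_j\cos^2\theta_j(Y).
$$
It remains to sum over $j$.
\end{proof}

The second lemma says that only the error to the right of a cut can produce an
angle at this cut.

\begin{lemma}\label{lem:angle}
Let $P$ be a left projector at cut $j$ such that $PY=Y$ and
$a=\nrm{(I-P)X_*}^2<1$. Then
$$
 \sin^2\theta_j(Y)\le\frac{\nrm{Y-X_*}^2-a}{1-a}.
$$
\end{lemma}
\begin{proof}
We identify $P$ with its matrix and put $M=PU_*S_*$ and $N=(I-P)U_*S_*$. Since
$\nrm N^2=a$, we have $M^\top M=S_*^2-N^\top N\succeq(1-a)I$. Using
$(I-Q_j)Y=0$ we get
$$
 \nrm{Y-X_*}^2-a=\nrm{P(Y-X_*)}^2\ge\nrm{MV_*^\top(I-V_jV_j^\top)}^2
 \ge(1-a)\sin^2\theta_j(Y),
$$
as claimed.
\end{proof}

\section{Estimates for the scalar recurrence}
The last two lemmas suggest the following definitions. Recall that
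$s=\delta^2$, and let $e_1,\dots,e_d$ be the standard basis of $\mathbb R^d$.
For $t\in[0,\infty)^d$ put $a_j=t_1+\dots+t_j$ and $p=a_d$. We call $t$ a
\emph{state} if $p<1$, and then set
$$
 q_j=\frac{p-a_j}{1-a_j},\qquad\text{so that}\quad p\ge q_1\ge\dots\ge q_d=0 .
$$
Primes mark the same quantities for a vector $t'$, and $p_k$ is the sum of the
entries of $t^k$. For a state $t$ and $t'\in[0,\infty)^d$ we write $t\to t'$ if
\begin{equation}\label{step}
 \sum_{j=1}^dt'_j(1-q_j)\le sp .
\end{equation}
For $d=2$, in the variables $(p,q_1)$, this has the form of the recurrence
(5.5) of \cite{KO}. It implies
\begin{equation}\label{crude}
 p'\le\frac{sp}{1-q_1}\le\frac{sp}{1-p}.
\end{equation}
A \emph{chain from $p_0$} is a sequence of states $t^0\to t^1\to\cdots$ with
$t^0=p_0e_d$. A state is \emph{safe} if $sp+q_1\le1$. We define
\begin{equation}\label{defR}
\begin{split}
 R&=\inf\{p_0\in(0,1):\ \text{some chain from $p_0$ contains an unsafe state}\},\\
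 \rho_d(\delta)&=\sqrt R .
\end{split}
\end{equation}
Clearly $R$ is nonincreasing in $s$. If $p_0>1/(1+s)$, then $t^0$ is unsafe, so
$R<1$. A state with $p\le1-s$ is safe, and by \eqref{crude} its successors have
$p'\le p$. Hence $R\ge1-s$.

Definition \eqref{defR} does not mention convergence. Nevertheless, it forces
the rate $s$.

\begin{lemma}\label{lem:rate}
Let $0<p_0<R$, let $t^0\to\dots\to t^k$ be a chain from $p_0$, and let
$t^k\to t^{k+1}$. Then, with the convention $1/0=\infty$,
\begin{equation}\label{rate}
 \frac1{p_i}\ge1+s^{-i}\Big(\frac1{p_0}-\frac1R\Big),\qquad 0\le i\le k+1 .
\end{equation}
In particular, $t^{k+1}$ is a state.
\end{lemma}
\begin{proof}
For $i=0$ this is $R\le1$. By induction we may assume \eqref{rate} for $i\le k$.
We may also assume $p_{k+1}>0$, and then all $p_i$ are positive. For a nonzero
state put
$$
 \psi_j(t)=\frac{q_j}p=\frac{1-a_j/p}{1-a_j}.
$$
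This number does not decrease if $t$ is replaced by a state $ct$ with $c\ge1$.
After division by $pp'$, condition \eqref{step} reads
\begin{equation}\label{recip}
 \frac1p-\frac s{p'}\le\sum_{j=1}^d\frac{t'_j}{p'}\,\psi_j(t).
\end{equation}
Take $0<\tau<1/p_0-1/R$ and rescale the chain by
$$
 \frac1{\tilde p_i}=\frac1{p_i}-\tau s^{-i},\qquad
 \tilde t^{\,i}=\frac{\tilde p_i}{p_i}\,t^i,\qquad 0\le i\le k .
$$
Then $\tilde p_0<R$, and $p_i\le\tilde p_i<1$ by the inductive hypothesis. The
rescaling preserves the left side of \eqref{recip} and does not decrease the
right side. So the $\tilde t^{\,i}$ form a chain from $\tilde p_0$. By
\eqref{defR} its last state is safe, that is,
$1/\tilde p_k-\psi_1(\tilde t^{\,k})\ge s$. Now \eqref{crude} gives
$$
 \frac s{p_{k+1}}\ge\frac1{p_k}-\psi_1(t^k)
 \ge\tau s^{-k}+\frac1{\tilde p_k}-\psi_1(\tilde t^{\,k})\ge\tau s^{-k}+s .
$$
Letting $\tau\to1/p_0-1/R$ we obtain \eqref{rate} for $i=k+1$.
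\end{proof}

We turn to the value of $R$. Put
$$
 \alpha=\frac{1-s}{1-s^d},\qquad \beta=\frac{(1-s)(1-s^d)}{1-s^{d-1}} .
$$
For $d=2$ these numbers are $1/(1+s)$ and $1-s^2$.

\begin{lemma}\label{lem:upper}
We have $R\le\min\{\alpha,\beta\}$. From every $p_0\in(0,R)$ there is an
infinite chain of distinct states with $p_k/s^k\to p_0/(1-p_0/\beta)$.
\end{lemma}
\begin{proof}
We move the whole error one position to the left at each step. Let
$t^k=p_ke_{j_k}$, where $j_k$ runs periodically through $d,d-1,\dots,1$, and
require equality in \eqref{step}. By Lemma \ref{lem:rate} all $t^k$ are states.
The state $pe_j$ has $q_i=p$ for $i<j$ and $q_i=0$ for $i\ge j$. Therefore
$1/p_k=c_k+s/p_{k+1}$, where $c_k=0$ if $j_k=1$ and $c_k=1$ otherwise. Thus
$$
 \frac1{p_0}=\sum_{i<k}c_is^i+\frac{s^k}{p_k},\qquad
 \sum_{i=0}^\infty c_is^i=\frac1{1-s}-\frac{s^{d-1}}{1-s^d}=\frac1\beta .
$$
For $k=d-1$ we get $1/p_0>1+s+\dots+s^{d-1}=1/\alpha$. For $k\to\infty$ we get
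$1/p_0\ge1/\beta$. As $p_0<R$ is arbitrary, the bound and the limit follow. A
repeated state would make the chain eventually periodic, whereas $0<p_k\to0$.
\end{proof}

The next two lemmas give conditions under which this chain is the worst one.

\begin{lemma}\label{lem:matrix}
Let $d=2$. Then $R=1/(1+s)$ for $\delta\le0.76$, and $R=1-s^2$ for
$\delta\ge0.8$.
\end{lemma}
\begin{proof}
Let $b$ be the claimed value. By Lemma \ref{lem:upper} it suffices to show that
chains from $p_0\le b$ contain only safe states. We describe a state by $h=sp$
and $q=q_1$, and put $\mu=1-h-q$, so that safety means $\mu\ge0$. If $t\to t'$
are states and $a=t'_1\in[0,1)$, then \eqref{step} reads $p'\le h+aq$. Hence,
componentwise,
\begin{equation}\label{Ta}
 (h',q')\le T_a(h,q):=\Big(s(h+aq),\ h-\frac{a\mu}{1-a}\Big).
\end{equation}
For fixed $a$ the mapping $T_a$ is affine and nondecreasing in $h$ and $q$.

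For a parameter $\lambda>0$ let $\ell(h,q)=h+\lambda q$, $h_A=\min\{s,b\}$ and
$$
 K=\{(h,q):\ h\le h_A,\ q\le b,\ \ell(h,q)\le(s+\lambda)b\}.
$$
This set contains the initial point $(sp_0,p_0)$. It has two vertices,
$A=(h_A,q_A)$ and $B=(sb,b)$, and each point of $K$ lies componentwise below a
point of the segment $AB$. So a nondecreasing affine function attains its
maximum over $K$ at $A$ or at $B$. Suppose that at both vertices
\begin{equation}\label{C1}
 sh\le h_A(1-q)
\end{equation}
and
\begin{equation}\label{C2}
 \sqrt{sq}\le\sqrt{\lambda\mu}+\sqrt{(s+\lambda)(b-h)} .
\end{equation}
Then \eqref{C1} holds on $K$. Since $h_A\le s$, it gives $\mu\ge0$ on $K$. For a
step from $K$ we obtain $h'\le sh/(1-q)\le h_A$ from \eqref{crude}, and
$q'\le h\le b$ from \eqref{Ta}. Finally,
$xa-ya/(1-a)\le\max\{\sqrt x-\sqrt y,0\}^2$ for $x,y\ge0$ and $0\le a<1$. So by
\eqref{C2}
$$
 \ell(T_a(h,q))=(s+\lambda)h+sqa-\frac{\lambda\mu a}{1-a}\le(s+\lambda)b
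$$
at both vertices, and therefore on $K$. Thus chains stay in $K$ and are safe.
It remains to choose $\lambda$ and to check \eqref{C1} and \eqref{C2}.

\emph{Case $\delta\le0.76$.} Here $b=1/(1+s)>s=h_A$. Take $\lambda=s^2/(1-s)$,
which gives $s+\lambda=s/(1-s)$ and $q_A=s/(1+s)$. At $B$ we have $\mu=0$, and
both conditions are equalities. At $A$ we have $\mu=b-h=(1-s-s^2)/(1+s)>0$, so
\eqref{C1} holds. Condition \eqref{C2} at $A$ becomes
$s^2(1-s)\le(1-s-s^2)(s+\delta)^2$, or equivalently
$$
 \frac{2\delta^2}{1+\delta}+\delta^4\le1 .
$$
The left side increases with $\delta$ and is less than $0.991$ at $\delta=0.76$.

In the two remaining cases $b=h_A=1-s^2<s$. Condition \eqref{C1} is an equality
at $B$. The other three conditions are
\begin{equation}\label{CA}
 q_A\le1-s,\qquad (s+\lambda)q_A\le\lambda s^2,
\end{equation}
\begin{equation}\label{CB}
 \sqrt{sb}\le\sqrt{\lambda s(s-b)}+\sqrt{(s+\lambda)b(1-s)} .
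\end{equation}

\emph{Case $0.64\le s\le1/\sqrt2$.} Take $\lambda=1/2$, which gives
$q_A=b(2s-1)$. The inequalities \eqref{CA} reduce to $(1+s)(2s-1)\le1$ and
$(2s^2-1)^2\ge0$, and both hold. Inequality \eqref{CB} reads
$$
 \sqrt2\le\sqrt x+\sqrt y,\qquad x=\frac s{1-s^2}-1,\quad y=\frac1s+1-2s .
$$
On our interval $0<x<1/2$, $dx/ds>4$, $y\ge1$ and $dy/ds>-5$. As $4\sqrt2>5$, the
sum $\sqrt x+\sqrt y$ increases with $s$. At $s=0.64$ it exceeds
$0.289+1.132>\sqrt2$.

\emph{Case $s\ge1/\sqrt2$.} Take $\lambda=b\le1/2$, which gives $q_A=s(1-s)$. The
first inequality in \eqref{CA} is clear, and the second reduces to $2s^2\ge1$.
Inequality \eqref{CB} reads $\sqrt s\le\sqrt x+\sqrt y$ with $x=s(s-b)$ and
$y=(s+b)(1-s)$. We have $4x\ge2s(2s-1)\ge(2s-1)^2$ and $y\ge1-s\ge b/2\ge b^2$.
Hence $2\sqrt{xy}\ge b(2s-1)=s-x-y$, as required.
\end{proof}

\begin{lemma}\label{lem:tensor}
Let $d\ge2$. If $2\delta\cos\frac{\pi}{d+2}\le1$, then $R=\alpha$. If
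$s^{d-1}\ge4/5$, then $R=\beta$.
\end{lemma}
\begin{proof}
Again only the lower bounds are needed. Consider the first case and a chain
from $p_0\le\alpha$. By \eqref{crude}, $1/p_k\ge1+s+\dots+s^{d-1-k}\ge1+s$ for
$k\le d-2$, so these states are safe. If $t$ is safe, then $1-q_i\ge sp$ for all
$i$. For a step from $t$ to a state $t'$ and $j<d$, \eqref{step} then gives
$$
 spa'_j+(1-q_{j+1})(p'-a'_j)\le sp,\qquad\text{hence}\quad
 q'_j\le\frac s{1-q_{j+1}} .
$$
Put $\omega=\pi/(d+2)$, $\bar s=1/(4\cos^2\omega)\ge s$ and
$$
 g_i=\frac{\sin i\omega}{2\cos\omega\,\sin(i+1)\omega}
 =1-\frac{\sin(i+2)\omega}{2\cos\omega\,\sin(i+1)\omega},\qquad 0\le i\le d-1 .
$$
Then $g_0=0$, $g_i<1$, $g_{i+1}=\bar s/(1-g_i)$ and $g_{d-1}=1-\bar s$. Let
$k\ge d-1$ and let all states before $t^k$ be safe. Starting from $q_d=0$ in
$t^{k-d+1}$ and applying the last inequality $d-1$ times, we find that $t^k$ has
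$q_1\le g_{d-1}\le1-s$. So $t^k$ is safe as well.

In the second case we use the increasing positive weights
$$
 v_j=\frac1{1-s}-\frac{s^{j-1}}{1-s^d},\qquad
 v_{j+1}=1+sv_j,\quad v_1=sv_d,\quad v_d=1/\beta .
$$
We have $(1-s^d)^2\le4(1-s^{d-1})^2\le s^{d-1}(1-s^{d-1})$. The inequality
between the outer terms is equivalent to $v_d+1/v_d\le1+v_1$. It follows that
$v_1\ge1$, and that $v_j-v_1\le1-1/v_j$ for all $j$. We claim that
\begin{equation}\label{weights}
 \sum_iv_it_i\le1\quad\Longrightarrow\quad q_j+sv_jp\le1\ \text{ for all }j .
\end{equation}
For $j=d$ the conclusion is $v_1p\le1$, which is clear. For $j<d$ put
$v=v_{j+1}$, so that $v_1a_j+v(p-a_j)\le1$. Since $v_1\ge1$, this gives
$q_j\le1/v$, and so $1-q_j\ge v-v_1$. From the identity $q_j=p-a_j(1-q_j)$ we
obtain
$$
 q_j+sv_jp=vp-a_j(1-q_j)\le vp-a_j(v-v_1)\le1,
$$
which proves \eqref{weights}. Its conclusion for $j=1$ implies safety. Inserted
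in \eqref{step}, the conclusion gives $\sum_iv_it'_i\le1$ (if $p=0$, then
$t'=0$). The premise holds for $t^0$ when $p_0\le\beta$, so it holds along the
chain.
\end{proof}

\begin{remark}\label{rem:finite}
For all $d$ and $\delta$, finite-dimensional problems approximate $R$ with a
geometrically small error. Let $R_N$ be the infimum \eqref{defR} over chains
with at most $N$ steps. Then
$$
 \frac1{R_N}\le\frac1R\le\frac1{R_N}+\frac{s^{N+2}}{1-s}.
$$
Indeed, for $k\le N$ the proof of Lemma \ref{lem:rate} works with $R_N$ in place
of $R$. If $1/p_0$ exceeds the right side, then $t^0,\dots,t^N$ are safe and
$p_{N+1}\le1-s$, so all later states are safe too.
\end{remark}

\section{Error estimate}
We can now prove the main result. The ranks of the iterates may be larger than
those of $X_*$, and $\Phi$ may change from step to step as long as \eqref{contr}
holds.

\begin{theorem}\label{thm:main}
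Let $d\ge2$ and $0<\delta<1$. Let $\Phi$ satisfy \eqref{contr}, let
$\sigma=\sigma(X_*)$, and let $\rho=\rho_d(\delta)$ be given by \eqref{defR}. If
$\nrm{Y_0-X_*}\le\varepsilon_0<\rho\sigma$, then the iterates \eqref{iter} satisfy
\begin{equation}\label{est}
 \nrm{Y_k-X_*}\le\frac{\delta^k\varepsilon_0}{\sqrt{1-\varepsilon_0^2/(\rho\sigma)^2}},
 \qquad k\ge0 .
\end{equation}
Moreover,
\begin{equation}\label{bounds}
 1-\delta^2\le\rho^2\le(1-\delta^2)
 \min\Big\{\frac1{1-\delta^{2d}},\ \frac{1-\delta^{2d}}{1-\delta^{2d-2}}\Big\}.
\end{equation}
The upper bound is an equality if $d=2$ and $\delta\notin(0.76,0.8)$. For every
$d$, it is an equality if $2\delta\cos\frac\pi{d+2}\le1$ or
$\delta^{2d-2}\ge4/5$.
\end{theorem}
\begin{proof}
The statements on $\rho$ are the bound $R\ge1-s$ and Lemmas
\ref{lem:upper}--\ref{lem:tensor}. To prove \eqref{est}, we may assume $\sigma=1$
and $\varepsilon_0>0$. Put $t^0=\varepsilon_0^2e_d$. For $k\ge1$ put
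$t^k_j=\nrm{\Pi_j(Y_k-X_*)}^2$, with the projectors of the sweep that produces
$Y_k$. Then $p_k=\nrm{Y_k-X_*}^2$ for $k\ge1$.

We show by induction that $t^0,\dots,t^k$ is a chain and that
$\sin^2\theta_j(Y_k)\le q_j(t^k)$ for all $j$. For $k=0$ this is Lemma
\ref{lem:angle} with $P=I$. Suppose it holds for $k$. Since
$\nrm{\Phi(Y_k)-X_*}^2\le sp_k$, Lemma \ref{lem:energy} gives $t^k\to t^{k+1}$.
By Lemma \ref{lem:rate}, $t^{k+1}$ is a state. For $j<d$ we have
$P_jY_{k+1}=Y_{k+1}$, and hence
$\nrm{(I-P_j)X_*}^2=t^{k+1}_1+\dots+t^{k+1}_j$. Lemma \ref{lem:angle} with
$P=P_j$ completes the induction. Now \eqref{rate} gives
$p_k\le s^kp_0/(1-p_0/R)$, which is \eqref{est}.
\end{proof}

A good initial row space compensates for a larger initial error.

\begin{corollary}\label{cor:angle}
Let $\theta=\max_j\theta_j(Y_0)$ and $\varepsilon_0=\nrm{Y_0-X_*}$. If
$\delta\varepsilon_0<\rho\sigma\cos\theta$, then
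$$
 \nrm{Y_k-X_*}\le
 \frac{\delta^k\varepsilon_0}{\sqrt{\cos^2\theta-\delta^2\varepsilon_0^2/(\rho\sigma)^2}},
 \qquad k\ge1 .
$$
\end{corollary}
\begin{proof}
Lemma \ref{lem:energy} gives $\nrm{Y_1-X_*}\le\delta\varepsilon_0/\cos\theta$.
Apply Theorem \ref{thm:main} from $Y_1$.
\end{proof}

This contains \cite[Theorem 5.2]{KO}. Indeed, $\cos^2\theta\ge1-\kappa$ and
$\rho^2\ge1-s$, so \eqref{old} implies our hypothesis. The equation for $c_*$
gives $c_*<\cos^2\theta-sp_0/\rho^2$, so the constant is smaller as well.

Small singular values of $X_*$ can be ignored if only a corresponding accuracy
is wanted. In the next statement $X_*$ may have full rank, and $X$ is typically
a truncation of $X_*$.

\begin{corollary}\label{cor:inexact}
Let \eqref{contr} hold, let $X\ne0$ and $\delta<\gamma<1$. Put
$$
 \eta=\frac{1+\delta}{\gamma-\delta}\nrm{X-X_*},\qquad
 L=\rho_d(\gamma)\sigma(X),\qquad G(x)=\frac x{\sqrt{1-x^2/L^2}} .
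$$
If $\nrm{Y_0-X}<L$ and $\eta<L$, then for all $k$
$$
 \nrm{Y_k-X}\le\max\{\gamma^kG(\nrm{Y_0-X}),\ G(\eta)\}.
$$
\end{corollary}
\begin{proof}
By the triangle inequality,
$$
 \nrm{\Phi(Y)-X}\le\delta\nrm{Y-X}+(\gamma-\delta)\eta\le\gamma\max\{\nrm{Y-X},\eta\}.
$$
The proof of \eqref{est} uses $\Phi$ only through the inequalities
$\nrm{\Phi(Y_i)-X_*}^2\le sp_i$ for $i<k$. We repeat it with $X,\gamma$ in place
of $X_*,\delta$. If $\nrm{Y_i-X}\ge\eta$ for all $i<k$, we start at $Y_0$.
Otherwise we start at the last $i<k$ with $\nrm{Y_i-X}<\eta$ and take
$\varepsilon_0=\eta$.
\end{proof}

\section{Counter-examples}
We now show that the passage to the scalar recurrence loses nothing. Let
$f_1,f_2$ be the standard basis of $\mathbb R^2$ and let
$X_*=f_1\otimes\dots\otimes f_1$, so that $\sigma=1$. All representation ranks
equal one. For a state $t$, with $a_0=0$, define $\phi_j\in[0,\pi/2)$ and $u_j$ by
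$$
 \cos^2\phi_j=\frac{1-a_j}{1-a_{j-1}},\qquad u_j=f_1\cos\phi_j+f_2\sin\phi_j,
$$
and put $Y(t)=\sqrt{1-p}\;u_1\otimes\dots\otimes u_d$. This is the orthogonal
projection of $X_*$ onto the line spanned by $u_1\otimes\dots\otimes u_d$.
Distinct states give distinct tensors, and
$$
 \nrm{Y(t)-X_*}^2=p,\qquad\nrm{Q_jX_*}^2=1-q_j,
$$
where $Q_j$ are the right projectors of $Y(t)$.

\begin{lemma}\label{lem:real}
If $t\to t'$ are states, there is a tensor $Z$ such that $\nrm{Z-X_*}^2\le sp$
and $\Ret(Y(t),Z-Y(t))=Y(t')$.
\end{lemma}
\begin{proof}
Let $Y'=Y(t')$. Let $P_j$ be the left projector onto
$u'_1\otimes\dots\otimes u'_j$, form $\Pi_j$ as before, and put
$$
 Z=Y'+\sum_{i<d}\Pi_i(I-Q_i)X_* .
$$
Then $Z-X_*=\Pi_d(Y'-X_*)-\sum_{i<d}\Pi_iQ_iX_*$, and the terms are orthogonal.
Since $X_*$ has rank one and $\nrm{P_iX_*}^2=1-a'_i$, their squared norms are
$t'_d$ and $t'_i(1-q_i)$. So \eqref{step} gives the norm bound.

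For $i<j$ we have $P_{j-1}\Pi_i=0$. For $i\ge j$ we have
$Q_j\Pi_i(I-Q_i)=Q_j(I-Q_i)\Pi_i=0$. Hence $P_{j-1}Q_jZ=Q_jY'$, and this is
nonzero because $u_i^\top u'_i>0$ for all $i$. By Lemma \ref{lem:sweep} and
induction on $j$, the algorithm produces exactly the projectors $P_j$. It
returns $P_{d-1}Z=Y'$.
\end{proof}

\begin{lemma}\label{lem:trap}
Let the state $t$ be unsafe, and put
$$
 Y_\dagger=\sqrt{sp+q_1-1}\;f_2\otimes u_2\otimes\dots\otimes u_d,\qquad
 Z_\dagger=(I-Q_1)X_*+Y_\dagger .
$$
Then both $Y=Y(t)$ and $Y=Y_\dagger$ satisfy
$\nrm{Z_\dagger-X_*}\le\delta\nrm{Y-X_*}$ and $\Ret(Y,Z_\dagger-Y)=Y_\dagger$.
\end{lemma}
\begin{proof}
We have $\nrm{Z_\dagger-X_*}^2=\nrm{Q_1X_*}^2+\nrm{Y_\dagger}^2=sp$ and
$\nrm{Y_\dagger-X_*}^2>1>p$. The two tensors $Y$ have the same right projectors.
Since $Q_1Z_\dagger=Y_\dagger$, the first pass gives the projector $P_1$ onto
$f_2$. Then $P_1Z_\dagger=Y_\dagger$, so every pass factorizes $Y_\dagger$, and
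$Y_\dagger$ is returned.
\end{proof}

\begin{theorem}\label{thm:sharp}
Let $d\ge2$ and $0<\delta<1$.
\begin{enumerate}
\item[(a)] For every $\bar\rho>\rho_d(\delta)$ there are a smooth $\Phi$
satisfying \eqref{contr} and a point $Y_0$ with $\nrm{Y_0-X_*}<\bar\rho\sigma$
such that the iteration \eqref{iter} becomes stationary at a point other than
$X_*$.
\item[(b)] If $\bar\rho>(1+\delta^2)^{-1/2}$, this $\Phi$ can be chosen affine,
with Lipschitz constant $\delta$.
\item[(c)] Let $\rho_d(\delta)^2=\beta$, as is the case for $d=2$ and
$\delta\ge0.8$. Then for every $\varepsilon_0\in(0,\rho\sigma)$ there are $\Phi$
and $Y_0$ as in Theorem \ref{thm:main} for which the ratio of the two sides of
\eqref{est} tends to $1$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) By \eqref{defR}, some chain $t^0,\dots,t^N$ from a $p_0<\bar\rho^2$ ends in an
unsafe state. After deleting loops, its states are distinct. Lemmas
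\ref{lem:real} and \ref{lem:trap} assign a tensor $Z_Y$ to each of the distinct
points $Y=Y(t^0),\dots,Y(t^N),Y_\dagger$. None of these points equals $X_*$. The
affine mapping
$$
 \Phi_Y(W)=X_*+\frac{\langle Y-X_*,W-X_*\rangle}{\nrm{Y-X_*}^2}\,(Z_Y-X_*)
$$
fixes $X_*$, sends $Y$ to $Z_Y$, and has Lipschitz constant at most $\delta$.
Choose smooth functions $0\le\chi_Y\le1$ with disjoint supports and
$\chi_Y(Y)=1$. Then $\Phi=X_*+\sum_Y\chi_Y(\Phi_Y-X_*)$ satisfies \eqref{contr}.
The iteration visits the listed points in order and stays at $Y_\dagger$.

(b) Take $1/(1+s)<p_0<\min\{1,\bar\rho^2\}$. Then $t^0$ is unsafe, and
$Y_0=Y(t^0)=Q_1X_*$. So $Y_0-X_*$ is orthogonal to both $Y_0$ and $Y_\dagger$.
Hence the single mapping $\Phi_{Y_0}$ sends both points to $Z_\dagger$.

(c) Take the chain of Lemma \ref{lem:upper} from $p_0=\varepsilon_0^2$. Define
$\Phi$ at the points $Y(t^k)$ by Lemma \ref{lem:real}, and put $\Phi=X_*$
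elsewhere.
\end{proof}

The orbit in (a) is also produced by a step-dependent sequence of affine
contractions $\Phi_Y$ with the common fixed point $X_*$. The glued mapping,
however, need not have Lipschitz constant $\delta$. By (b), this additional
requirement does not change the matrix radius for $\delta\le0.76$. The next
example shows that it does not change the leading term as $\delta\to1$ either.

\begin{theorem}\label{thm:lip}
Let $d=2$ and let $\delta$ be sufficiently close to $1$. There is a mapping
$\Phi$ with fixed point $X_*$ and Lipschitz constant at most $\delta$ for which
\eqref{iter} has an orbit of period four with
$\nrm{Y_0-X_*}=\sigma\sqrt{1-\delta^4}\,(1+O(1-\delta))$.
\end{theorem}
\begin{proof}
For small $\xi>0$ put $x=\xi+\xi^3/4$, $y=\xi^3/2$, $J=\mathrm{diag}(1,-1)$ and
$$
 Y_0=\begin{pmatrix}1&\xi\\0&0\end{pmatrix},\quad
 Y_1=\begin{pmatrix}1\\x\end{pmatrix}\begin{pmatrix}1&y\end{pmatrix},\quad
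 Z_0=Y_1+\xi^2\begin{pmatrix}-x\\1\end{pmatrix}\begin{pmatrix}-\xi&1\end{pmatrix}.
$$
Let $Z_1=JY_0J$, and let $Y_{i+2}=JY_iJ$ and $Z_{i+2}=JZ_iJ$ for $i=0,1$. The
vector $Z_0(1,\xi)^\top$ is a nonzero multiple of $(1,x)^\top$, and
$Z_1(1,y)^\top$ is a nonzero multiple of $f_1$. By Lemma \ref{lem:sweep} and
symmetry, $\Ret(Y_i,Z_i-Y_i)=Y_{i+1}$, with indices modulo four.

Set $\Phi(X_*)=X_*$ and $\Phi(Y_i)=Z_i$. We have
$$
 Z_0-X_*=\begin{pmatrix}O(\xi^4)&-\xi^3/2+O(\xi^5)\\
 \xi-3\xi^3/4&\xi^2+O(\xi^4)\end{pmatrix}.
$$
Up to the symmetry $Y\mapsto JYJ$, the five points form six pairs. The table
gives the squared distances divided by $\xi^2$, with an error $O(\xi^4)$.
$$
\begin{array}{l|cccccc}
 &X_*,Y_0&X_*,Y_1&Y_0,Y_1&Y_0,Y_3&Y_0,Y_2&Y_1,Y_3\\ \hline
 \text{points}&1&1+\frac12\xi^2&2-\frac12\xi^2&2+\frac32\xi^2&4&4+2\xi^2\\[2pt]
 \text{images}&1-\frac12\xi^2&1&2-\frac32\xi^2&2+\frac12\xi^2&4-6\xi^2&4
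\end{array}
$$
So the squared Lipschitz constant on these points is at most
$1-\xi^2/2+c\,\xi^4$, with an absolute constant $c$. This bound equals $\delta^2$
for some $\xi$ with $\xi^2=2(1-\delta^2)(1+O(1-\delta))$. By Kirszbraun's theorem
\cite{Ki}, a Lipschitz mapping from a subset of a Euclidean space into a
Euclidean space extends to the whole space with the same constant. Finally,
$\nrm{Y_0-X_*}=\xi$ and $2(1-\delta^2)=(1-\delta^4)(1+O(1-\delta))$.
\end{proof}

\begin{remark}
For $d=2$ both theorems hold for every $n\times m$ matrix $X_*$ of rank
$r<\min\{n,m\}$, with iterates of rank $r$. After scaling and passing to singular
bases, $X_*=\mathrm{diag}(\Sigma,f_1f_1^\top,0)$, where $\Sigma$ contains the
$r-1$ leading singular values. Use the mapping that reads the middle $2\times2$
block $W$ of its argument and returns $\mathrm{diag}(\Sigma,\Phi(W),0)$, and start
from $\mathrm{diag}(\Sigma,Y_0,0)$. The iteration then acts on that block only.
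So $\rho_2(\delta)\sigma$ is the exact radius for each such $X_*$.
\end{remark}

\section{Numerical examples}
\subsection{Size of the radius}
The table lists the radii in units of $\sigma$, evaluated from \eqref{old},
\eqref{rho2} and \eqref{bounds}.
\begin{center}
\begin{tabular}{lccccc}
\toprule
$\delta$&0.5&0.75&0.8&0.95&0.99\\
\midrule
matrices, guaranteed by \cite{KO}&0.577&0.378&0.333&0.160&0.071\\
matrices, exact&0.894&0.800&0.768&0.431&0.199\\
tensor trains, $\inf_d\rho_d(\delta)$&0.866&0.661&0.600&0.312&0.141\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Exceptional case}
Let $d=2$ and $s=0.6$, so that $\min\{\alpha,\beta\}=0.625$. The chain
$$
 (0,\ 0.625)\to(0.96,\ 0.015)\to(0.6,\ 0.21)
$$
satisfies \eqref{step} with equality, with $q_1=0.625$, $0.375$ and $0.525$. Its
last state has $sp+q_1=1.011$ and is unsafe. Now decrease $p_0$ slightly, keep the
first components, and recompute the second ones from equality in \eqref{step}. By
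continuity the last state remains unsafe. Hence $R<0.625$, and formula
\eqref{rho2} does not extend to all $\delta$.

The discrepancy is small. For $0.76<\delta<0.8$ monotonicity gives
$\rho_2(\delta)\ge\rho_2(0.8)>0.768$, while the minimum in \eqref{rho2} is an
upper bound and is less than $0.797$. So they differ by less than 4\%.

\section{Related work}
The closest result is that of \cite{KO}. The problem, the idea of following the
error together with a subspace angle, and the form of the recurrence for $d=2$
come from that paper. Lemmas \ref{lem:energy} and \ref{lem:angle} are tensor
counterparts of its Theorem 4.1 and Lemma 5.1. The counter-example given there
requires $\delta^2+\delta^6>1$ and starts farther than $\sigma$ from $X_*$, so it
does not locate the radius.

The integrator is due to Lubich and Oseledets \cite{LO}, and for tensor trains
to Lubich, Oseledets and Vandereycken \cite{LOV}. Its error for differential
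equations is bounded independently of small singular values in \cite{KLW}. That
result concerns a finite time interval and a vector field that is almost
tangent to the manifold. We make no tangency assumption on $\Phi$. Splitting an
error by nested projectors is standard for the TT-SVD \cite{O}, and
deterministic bounds for related sweeps over fixed noisy data are given in
\cite{ZZZW}.

For matrices, \eqref{iter} is a perturbed subspace iteration, and angle
estimates for such iterations are given in \cite{HP}. In our setting the size of
the perturbation is tied to the current error. Local convergence of Riemannian
gradient methods for low-rank tensor recovery is proved in \cite{RSS,BZ} under
restricted isometry conditions. For projected gradient descent with the metric
projection, \cite{VR} gives the asymptotic rate and a sufficient radius, which is
at most proportional to one minus that rate. These results give sufficient
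conditions for methods other than \eqref{iter}.

Writing the worst case of a method as an extremal problem follows the
performance estimation approach of \cite{DT}. The use of Kirszbraun's theorem to
pass from finitely many points to an operator appears in that context in
\cite{RTBG}.

\section{Conclusions and perspectives}
Under condition \eqref{contr}, the largest ball in which the projected iteration
is guaranteed to converge has radius $\rho_d(\delta)\sigma$. In all of this ball
the iteration keeps the rate of the unprojected one. The radius stays above
$\sigma\sqrt{1-\delta^2}$ however large the order of the tensor is.

Three questions remain. For the intermediate values of $\delta$ we have the
characterization \eqref{defR}, the bounds \eqref{bounds} and Remark
\ref{rem:finite}, but no closed formula. For a single mapping with Lipschitz
constant $\delta$, the optimal matrix radius is determined here only for
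$\delta\le0.76$ and asymptotically as $\delta\to1$. Finally, Corollary
\ref{cor:inexact} applies to a single step of the staircase observed in
\cite{KO}, but it does not explain the passage from one step to the next. By
Theorem \ref{thm:sharp}, such an explanation needs more than the contraction
property, for example random perturbations of the iterates.

\end{document}
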